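# Acceleration Limits of Cached Linear Graph Diffusion in Peer-to-Peer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast personalized PageRank can be diffused when links are active independently at random and devices reuse the last message of each neighbor. For link probability $p$ and diffusion parameter $\beta$, the p2pGNN scheme converges with rate $p(1-\beta)$. We study its linear time-invariant generalizations, in which all devices apply one shared update to a state of any finite dimension and to the normalized sum of cached neighbor states. These include momentum methods and recursive graph filters. We prove that, if such a protocol keeps its expected absolute error bounded on two devices for every link probability, its worst-case asymptotic rate is at most $9+o(1)$ times that of p2pGNN as $\beta\to1$. This holds even for the rate on perfectly reliable links. If only expected outputs must stay bounded, on all networks and for all link probabilities, the optimal rate of their convergence for $\beta$ near $1$ is $\Theta(\min\{(1-\beta)^{1/m},\,p(1-\beta)/(1-p)\})$. Here $m=2-\frac2\pi\arcsin\frac13$, so that $1/m\approx0.5606$. A momentum method of fractional order attains this rate.

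## I. Introduction

Devices of peer-to-peer networks can improve their predictions by diffusing them through social links, but they cannot choose when these links are available. The p2pGNN algorithm of Krasanakis, Papadopoulos and Kompatsiaris [1] handles this with caches: each device stores the last value received from every neighbor and iterates personalized PageRank on the stored values. The scheme converges linearly without knowing how often any link is active.

Its convergence is nevertheless slow for long-range diffusion. With restart probability $1-\beta$ and link probability $p$, each step removes a fraction $p(1-\beta)$ of the error. On reliable links, one momentum term raises this fraction to order $\sqrt{1-\beta}$ [2], [3]. It is therefore natural to keep the caches and look for a better local update, with more past values or longer messages.

We determine how much this can gain for linear updates whose coefficients are fixed over time and shared by all devices. The answer depends on which guarantee must survive when link probabilities are unknown.

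First, suppose that expected absolute errors must stay bounded, as they do for p2pGNN. Then, for $\beta$ near $1$, p2pGNN is optimal up to a factor of about $9$ (Theorem 1). Any faster protocol of the class has unbounded expected absolute error on two devices joined by one unreliable link. Neither memory nor message length affects this bound.

Second, suppose that only *expected outputs* are controlled, as in the proof of the convergence theorem of [1]. Then we find the optimal rate up to constants for every $p$ (Theorems 2 and 3). For $p\le1/2$, the gain is again at most a constant. As links become reliable, a polynomial gain appears, but it stops at $(1-\beta)^{0.5606\ldots}$, short of the square root. The exponent is set by networks of two communities with fast and slow links.

## II. Background

### A. Acceleration with Stale Values

On reliable links, heavy-ball momentum achieves the square-root rate [2], and further memory terms do not improve it [3]. Under adversarial delays, Chazan and Miranker [4] characterize the linear iterations that always converge. The work closest to ours is by Chow, Frommer and Szyld [5]. They show that this criterion rules out optimal momentum for the second-order Richardson method, and observe that the method often converges anyway in experiments. Gürbüzbalaban et al. [6] show that heavy-ball and Nesterov momentum lose the square-root rate under a fixed delay, and study a more general momentum method that resists it. Apers and Sarlette [7] examine the robustness of polynomial consensus filters to link failures. These negative results on acceleration concern particular low-order methods. Ours cover all finite orders, and need only independent random activations.

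For recursive graph filters, sufficient conditions for stability are known under random link losses [8] and random node updates [9]. Acceleration under random activations is known for protocols outside our class, such as continuized gossip [10]. Primal-dual methods [11], [12] also lie outside it, as we explain in Section IV.

### B. Potential Theory

The link between the shape of a complex spectrum and the best iteration rate is classical [13], [14]. In our setting the shape changes with frequency, and a protocol with vector states has many interacting branches. We handle these through the subharmonicity of spectra, an idea due to Vesentini [15]. Our matching protocol borrows Bode's idea [16] of using a fractional power to keep a constant phase margin.

We use two standard facts [17, Ch. 3]. A continuous function that is subharmonic outside a finite set is subharmonic. The *maximum principle* states that a subharmonic function that is bounded above, and has $\limsup\le0$ at all but finitely many boundary points, is nonpositive. It holds on every domain whose boundary contains an arc.

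## III. Limits of Peer-to-Peer Diffusion

### A. Problem Formulation

A *network* is a finite connected simple graph on at least two devices, with a probability $p_{uv}\in(0,1]$ for each link. Activations $\xi_{uv}(t)=\xi_{vu}(t)$ are Bernoulli variables with means $p_{uv}$, independent across links and times $t=0,1,\dots$. Let $d_u$ be the degrees, and let $W_{uv}=(d_ud_v)^{-1/2}$ on links and $0$ elsewhere. Each device holds an input $x_u\in\mathbb R$. For $\beta\in(0,1)$, the target is
$$x^*=(1-\beta)(I-\beta W)^{-1}x .$$
This is the prediction diffusion of [1] for one class and without clamped training nodes.

### B. Communication Protocol

A *cached linear protocol*, or simply a protocol, consists of a dimension $k$, matrices $M,B\in\mathbb R^{k\times k}$ and vectors $b,\ell\in\mathbb R^k$. These do not depend on the device, the network or the time. States $h_u$ and caches $S_{uv}$ are zero at time $-1$ and evolve as
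$$
\begin{aligned}
S_{uv}(t)&=S_{uv}(t-1)+\xi_{uv}(t)\big(h_v(t-1)-S_{uv}(t-1)\big),\\
h_u(t)&=Mh_u(t-1)+B\sum_vW_{uv}S_{uv}(t)+b\,x_u .
\end{aligned}\tag{1}
$$
Device $u$ outputs $\hat x_u(t)=\ell^{\top}h_u(t)$. We say that a protocol:

- has *rate $\gamma\in(0,1)$ at $p$* if $\|\mathbb E\hat x(t)-x^*\|=O((1-\gamma)^t)$ for every input and every network whose link probabilities all equal $p$;
- is *pair-stable* if $\mathbb E\|\hat x(t)\|$ is bounded in $t$ on the two-device network with input $(1,-1)$, for each link probability;
- is *mean-stable* if $\|\mathbb E\hat x(t)\|$ is bounded in $t$ for each network and input.

The implied constants may depend on the protocol, network and input. Rates refer only to means, which makes our impossibility results stronger. Protocols may be tuned to both $\beta$ and $p$. Any protocol that converges in $L^1$ or in mean square on all networks is stable in both senses.

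The diffusion of p2pGNN has $k=1$, $M=0$, $B=\beta$, $b=1-\beta$ and $\ell=1$. Let $p$ be the smallest link probability and $e_t=\max_{u\sim v}\mathbb E|S_{uv}(t)-x^*_v|/\sqrt{d_v}$. Then (1) gives $\mathbb E|h_u(t)-x_u^*|/\sqrt{d_u}\le\beta e_t$, and hence
$$e_{t+1}\le\big(1-p(1-\beta)\big)e_t .$$
Thus p2pGNN is stable in both senses and has rate $p(1-\beta)$. Equality holds for constant inputs on regular graphs with equal link probabilities, so this factor should replace the smaller one given in the proof in [1].

### C. The Gains of a Protocol

We take generating functions in a variable $y$. In expectation, a link of probability $p$ multiplies the generating function of $h_v$ by $y\,a_p(y)$, where
$$a_p(y)=\frac{p}{1-(1-p)y}=\frac1{1+\tau(1-y)},\qquad \tau=\frac{1-p}{p}.$$
Let $W(y)$ have entries $W_{uv}a_{p_{uv}}(y)$. If the input satisfies $W(y)x=\Lambda(y)x$ for a scalar function $\Lambda$, then (1) gives, near $y=0$,
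$$(1-y)\sum_{t\ge0}\mathbb E\hat x(t)\,y^t=T(y,\Lambda(y))\,x,\qquad T(y,\lambda)=\ell^{\top}(I-yM-y\lambda B)^{-1}b. \tag{2}$$
Write $T=P/Q$ with coprime real polynomials, which have finitely many common zeros in $\mathbb C^2$. Since $Q$ divides $\det(I-yM-y\lambda B)$, we can normalize $Q(0,\lambda)=1$. The next lemma shows that cancellations cannot hide zeros of $Q$.

**Lemma 1.** *Let $\Lambda$ and $\Lambda_j$ be rational functions, finite at $0$ and $y_0$, with $\Lambda_j\to\Lambda$ uniformly near $y_0$ and $\Lambda_j(y_0)\ne\Lambda(y_0)$. If no $T(y,\Lambda_j(y))$ has a pole in a fixed neighborhood of $y_0$, then $Q(y_0,\Lambda(y_0))\ne0$.*

*Proof.* The function $Q(y,\Lambda(y))$ equals $1$ at $0$, so it is not identically zero. If it vanished at $y_0$, Hurwitz's theorem would give zeros $y_j\to y_0$ of $Q(y,\Lambda_j(y))$. The points $(y_j,\Lambda_j(y_j))$ tend to $(y_0,\Lambda(y_0))$ and differ from it. For large $j$ they are therefore not zeros of $P$, and $y_j$ is a pole. ∎

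Fix a protocol with rate $\gamma$ at $p$. Put $\gamma'=\min\{\gamma,p\}$ and $\mathcal D=\{|y|<1/(1-\gamma')\}$. If $\lambda$ is an eigenvalue of $W$ on a cycle, (2) shows that $T(y,\lambda a_p(y))$ is holomorphic in $\mathcal D$ and equals $(1-\beta)/(1-\beta\lambda)$ at $y=1$. Such eigenvalues are dense in $[-1,1]$, so Lemma 1 gives
$$Q(y,\lambda a_p(y))\ne0\qquad(y\in\mathcal D,\ -1\le\lambda\le1). \tag{3}$$
It also follows that $(1-\beta\lambda)P(1,\lambda)=(1-\beta)Q(1,\lambda)$ identically, so $Q(1,1/\beta)=0$.

Let $n$ be the degree of $Q$ in $\lambda$. By (3), $f^nQ(y,1/f)/Q(y,0)$ is a monic polynomial in $f$ whose coefficients are holomorphic in $\mathcal D$. We call its roots the *gains* at $y$, and write $F(y)$ for their set. For p2pGNN, the only gain is $\beta y$. In general, gains have four properties.

1. $\beta\in F(1)$, and $F(\bar y)=\overline{F(y)}$.
2. $a_p(y)f\notin[1,\infty)$ for $f\in F(y)$, by (3).
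3. Gains are $O(|y|)$ as $y\to0$, because nonzero gains are eigenvalues of $y(I-yM)^{-1}B$.
4. If $G$ is holomorphic near all points $(y,f)$ with $y$ in an open subset of $\mathcal D$ and $f\in F(y)$, then $\max_{f\in F(y)}\operatorname{Re}G(y,f)$ and $\max_{f\in F(y)}|G(y,f)|$ are subharmonic on that subset. Indeed, they are continuous, and outside a finite set the distinct gains are locally holomorphic.

Using principal branches throughout, we conclude that
$$V(y)=\min_{f\in F(y)}\operatorname{Re}\sqrt{1-a_p(y)f}$$
is positive and superharmonic in $\mathcal D$, and satisfies
$$V(1)\le\sqrt{1-\beta}. \tag{4}$$
Both impossibility proofs use stability to bound $V(1)$ from below.

### D. Protocols with Bounded Errors

A bound on absolute errors controls the mean dynamics even at *complex* link probabilities. On a single link, this confines all gains to a half-plane.

**Lemma 2.** *If the protocol is pair-stable, then $\operatorname{Re}f\le y$ for all $y\in(0,1)$ and $f\in F(y)$.*

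*Proof.* On two devices with input $(1,-1)$ and link probability $q$, the mean output at time $t$ is
$$\sum_{\xi\in\{0,1\}^{t+1}}q^{|\xi|}(1-q)^{t+1-|\xi|}\,\hat x(t;\xi), \tag{5}$$
where $|\xi|$ counts activations. Identity (2) holds with $\Lambda=-a_q$. It extends to complex $q$, since the Taylor coefficients on both sides are polynomials in $q$.

For complex $q\ne0$, put $\nu=|q|+|1-q|$. The modulus of each weight in (5) is $\nu^{t+1}$ times the probability of $\xi$ under the real link probability $|q|/\nu$. By pair-stability, (5) is $O(\nu^t)$. Hence $T(y,-a_q(y))$ has no pole in $|y|<1/\nu$. Perturbing $q$ in Lemma 1 gives
$$Q(y,-a_q(y))\ne0\qquad(0<y<1/\nu). \tag{6}$$

Suppose that $f\in F(y)$ has $\operatorname{Re}f>y$, and choose $q=-(1-y)/(f+y)$. Then
$$-a_q(y)=\frac1f,\qquad \nu=\frac{1-y+|1+f|}{|f+y|}.$$
The function $s\mapsto|y+sf|$ is convex on $\mathbb R$ and has derivative $\operatorname{Re}f$ at $0$. Comparing $s=1$ with $s=y$, we obtain
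$$|y+f|-y|1+f|\ge(1-y)\operatorname{Re}f>y(1-y).$$
This says that $y\nu<1$, so (6) contradicts $Q(y,1/f)=0$. ∎

**Theorem 1.** *Let $\beta>17/18$ and $p\in(0,1]$. If a pair-stable cached linear protocol of any dimension has rate $\gamma$ at $p$, then*
$$\gamma\le\frac{9}{9\beta-8}\;p(1-\beta).$$

*Proof.* Put $g=\gamma'/p\le1$. The substitution $y=1/(1+pz)$ maps the half-plane $\operatorname{Re}z>-g$ into $\mathcal D$, and gives $y\,a_p(y)=1/(1+z)$. For real $z\ge g$, Lemma 2 yields
$$\operatorname{Re}\big(1-a_p(y)f\big)\ge\frac z{1+z}\ge\frac g{1+g}.$$
Since $(\operatorname{Re}\sqrt w)^2\ge\operatorname{Re}w$, we have $V\ge\sqrt{g/(1+g)}$ on the ray $z\ge g$.

On the half-plane with this ray removed, the function $\frac2\pi\operatorname{Re}\arcsin\frac{z+g}{2g}$ is bounded and harmonic. It equals $0$ on the boundary line, $1$ on the ray, and $1/3$ at $z=0$. The maximum principle and (4) give
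$$\frac13\sqrt{\frac g{1+g}}\le V(1)\le\sqrt{1-\beta}.$$
Hence $g\le9(1-\beta)/(9\beta-8)<1$. In particular $\gamma'=\gamma$, and the claim follows. ∎

### E. Protocols with Bounded Means

We now replace pair-stability by mean-stability. The relevant geometry comes from one computation. For $\eta=re^{i\psi}$ with $r\ge0$ and $0\le\psi\le\pi/2$,
$$(1+\eta)(2+\bar\eta)=2+r^2+3r\cos\psi+ir\sin\psi .$$
Therefore
$$0\le\arg\frac{1+\eta}{2+\eta}\le\phi(\psi):=\arctan\frac{\sin\psi}{2\sqrt2+3\cos\psi}, \tag{7}$$
with equality on the right at $r=\sqrt2$. We define
$$\phi_0=\phi(\pi/2)=\arcsin\tfrac13,\qquad m=2-\frac{2\phi_0}{\pi}=1.7836\ldots$$
The derivative $\phi'(\psi)=1/(3+2\sqrt2\cos\psi)$ is increasing and at most $1/3$, so
$$\phi_0-\tfrac13\big(\tfrac\pi2-\psi\big)\le\phi(\psi)\le(2-m)\psi . \tag{8}$$

In this subsection we write $\zeta=1-y$ and $\psi=\arg\zeta$, and $\omega=1-f$ for gains $f\in F(y)$.

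**Lemma 3.** *If the protocol is mean-stable and $|y|<1$, then $\omega\notin(-\infty,0]$. If also $\psi>0$, then $\psi-\pi\le\arg\omega\le\pi-\phi(\psi)$.*

*Proof.* Take two communities, each a copy of $\mathbb Z_N$, with links of two types. Type 1 has probability $1$ and type 2 has probability $q$. Each device has $d_j^+$ links of type $j$ within its community and $d_j^-$ to the other one. For any positive even $d_j^\pm$ and large $N$, distinct circulant offsets realize this as a connected graph.

Let $d$ be the total degree. The input that is $+1$ on one community and $-1$ on the other satisfies (2) with
$$\Lambda=\theta_1+\theta_2a_q,\qquad\theta_j=(d_j^+-d_j^-)/d .$$
Every rational pair with $|\theta_1|+|\theta_2|<1$ arises in this way. Mean-stability and Lemma 1 then give
$$Q\big(y,\theta_1+\theta_2a_q(y)\big)\ne0 \tag{9}$$
for $|y|<1$, $q\in(0,1]$ and all real pairs with $|\theta_1|+|\theta_2|\le1$.

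Taking $\theta_1=0$ shows that no gain has the form $r+s\zeta$ with $r\ge1$ and $s\ge0$. Thus $-\omega$ avoids the closed cone spanned by $1$ and $\zeta$. This proves the first claim and the lower bound on $\arg\omega$.

Now suppose that $\pi-\phi(\psi)<\arg\omega<\pi$. Then $\lambda=1/f$ lies in the upper half-plane, and $\omega=(\lambda-1)/\lambda$. The triangle with vertices $0,1,\lambda$ has angle $\arg\omega$ at $\lambda$, so its other two angles are less than $\phi(\psi)$.

Choose $q$ with $a_q(y)=1/(1+\sqrt2e^{i\psi})$. The triangle with vertices $0,1,-a_q(y)$ also lies above the real axis. It has angle $\phi(\psi)$ at $1$ by (7), and an obtuse angle at $0$. It therefore contains $\lambda$, which contradicts (9). ∎

These angle restrictions limit how quickly a gain can approach $1$. Below, $c_1,c_2,\dots$ are positive absolute constants.

**Lemma 4.** *If the protocol is mean-stable, $0<|\zeta|\le1/96$ and $|\psi|\le\pi/4$, then*
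$$|\arg\omega|\le\pi-\phi_0\qquad\text{and}\qquad|\omega|\ge c_1|\zeta|^m .$$

*Proof.* We first bound the arguments. The function $U(y)=\max_f\arg\omega$ is bounded and subharmonic in the unit disc. By Lemma 3 and conjugate symmetry, $U\le\pi-\phi(\psi)$ for $\psi>0$, and $U\le\pi-|\psi|$ for $\psi<0$. We compare $U$ with the bounded harmonic function
$$H=\pi-\phi_0-\tfrac16\big(\tfrac\pi2-\psi\big)+\tfrac12\operatorname{Im}\zeta+2\operatorname{Re}\zeta .$$
Put $\vartheta=\pi/2-|\psi|$. On the unit circle, $\operatorname{Re}\zeta=2\sin^2\vartheta$ and $|\operatorname{Im}\zeta|=2\sin\vartheta\cos\vartheta$. On its half with $\psi>0$, (8) gives
$$H-\big(\pi-\phi(\psi)\big)\ge-\tfrac\vartheta2+\sin\vartheta\,(\cos\vartheta+4\sin\vartheta)\ge0 .$$
On its half with $\psi<0$,
$$H-(\pi-|\psi|)=\tfrac\pi3-\phi_0-\tfrac56\vartheta-\sin\vartheta\cos\vartheta+4\sin^2\vartheta\ge0.7-2\vartheta+1.6\vartheta^2>0 .$$
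Hence $U\le H$ in the disc. For $|\zeta|\le1/24$ we have $2\operatorname{Re}\zeta=2|\zeta|\sin\vartheta\le\vartheta/12$. Applying $U\le H$ at both $y$ and $\bar y$, we obtain
$$\big|\arg\omega-\tfrac12\operatorname{Im}\zeta\big|\le\pi-\phi_0-\frac\vartheta{12}=\frac{m\pi}2-\frac\vartheta{12}\qquad\big(|y|<1,\ |\zeta|\le\tfrac1{24}\big). \tag{10}$$
Under the hypotheses of the lemma, $\vartheta/12\ge|\zeta|/2$, which proves the first claim.

Next we obtain a coarse bound on the moduli. The function $\max_f\big|\frac{1-\sqrt\omega}{y(1+\sqrt\omega)}\big|$ is subharmonic in the punctured unit disc. It is at most $1/|y|$, and is bounded near $0$ by property 3. It is therefore at most $1$, which gives
$$|\omega|^{1/2}\ge\frac{1-|y|}{1+|y|}. \tag{11}$$

Finally, let $\rho=1/48$ and
$$Z=\min_f\operatorname{Re}\exp\frac{\log\omega-\zeta/2}{m}.$$
By (10), $Z$ is positive and superharmonic on the disc $|\zeta-\rho|<\rho$. On the smaller disc $|\zeta-\rho|\le\rho/2$ we have $\vartheta\ge\pi/3$ and $|y|\le1-\rho/2$, so (10) and (11) give $Z\ge c_2$. On the annulus between the two circles, the maximum principle gives
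$$Z\ge c_2\log_2\frac{\rho}{|\zeta-\rho|}.$$
The points in the statement lie in this annulus and satisfy $|\zeta-\rho|^2\le\rho^2-\rho|\zeta|/2$. Hence $|\omega|^{1/m}\ge Z\ge c_3|\zeta|$. ∎

We write
$$\Gamma(\beta,p)=\min\Big\{(1-\beta)^{1/m},\ \frac{p(1-\beta)}{1-p}\Big\},$$
where the second term is infinite for $p=1$.

**Theorem 2.** *There are absolute constants $C$ and $\beta_0<1$ with the following property. For $\beta\ge\beta_0$ and $p\in(0,1]$, if a mean-stable cached linear protocol of any dimension has rate $\gamma$ at $p$, then $\gamma\le C\,\Gamma(\beta,p)$.*

*Proof.* Let $s=\gamma'/96$. The disc $|\zeta|\le s$ lies in $\mathcal D$, and $\tau s\le1/96$. We have
$$1-a_p(y)f=\frac{\omega+\tau\zeta}{1+\tau\zeta}.$$
Consider the arc $|\zeta|=s$, $|\psi|\le\phi_0/2$. By Lemma 4, the arguments of $\omega$ and $\zeta$ differ there by at most $\pi-\phi_0/2$. Hence
$$|\omega+\tau\zeta|\ge\sin(\phi_0/4)\,(c_1s^m+\tau s),\qquad|\arg(\omega+\tau\zeta)|\le\pi-\phi_0 .$$
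Division by $1+\tau\zeta$ changes the argument by at most $\phi_0/2$, and the modulus by a factor of at most $2$. Thus $V\ge c_4\sqrt{s^m+\tau s}$ on the arc.

Since $V$ is positive and superharmonic, its mean over the circle gives $V(1)\ge\frac{\phi_0}{2\pi}c_4\sqrt{s^m+\tau s}$. By (4),
$$(\gamma')^m+\tau\gamma'\le c_5(1-\beta).$$
If $\gamma'=p$, the left side is $p^m+1-p\ge3/4$, which is impossible for $\beta$ close to $1$. So $\gamma'=\gamma$, and the two summands give the two terms of $\Gamma$. ∎

### F. A Matching Protocol

Heavy-ball momentum uses a damped second difference of past states. We instead use a damped difference of fractional order $m$, truncated to finitely many terms.

For $\beta\in[1/2,1)$, put
$$\delta=1/\beta-1,\qquad L=1+\delta/2,\qquad\sigma=(\delta/10)^{1/m}<0.28 .$$
Let $K(y)=\sum_{j=0}^JK_jy^j$ be the Taylor polynomial of degree $J$ of $K_\infty(y)=(1-(1-\sigma)y)^m$, and let $\kappa=\delta/(2K(1))$. Each device computes a scalar $h_u(t)$ from
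$$\kappa\sum_{j=0}^JK_jh_u(t-j)+L\,h_u(t-1)=\sum_vW_{uv}S_{uv}(t)+\delta x_u, \tag{12}$$
and uses it as both its message and its output. Since $K_0=1$, stacking the last $J$ values puts (12) in the form (1). Only the newest value needs to be sent.

**Theorem 3.** *For every $\beta\in[1/2,1)$ there is a $J$, depending only on $\beta$, such that (12) satisfies*
$$\|\mathbb E\hat x(t)-x^*\|=O\big((1-\Gamma(\beta,p)/8)^t\big)$$
*for every $p\in(0,1]$, every input and every network whose link probabilities are at least $p$. In particular, the protocol is mean-stable and Theorem 2 is tight up to a constant.*

*Proof.* We choose $J$ so that, on the disc $|y|<1+\sigma$, the polynomial $K$ has no zeros and
$$0\le\arg K(y)\le m\arg(1+\sigma-y)\ \text{ if }\operatorname{Im}y\le0,\qquad \kappa K(y)>4\ \text{ if }y<0 . \tag{13}$$
This is possible because $1+\sigma<1/(1-\sigma)$, so $K\to K_\infty$ uniformly near the closed disc and $\kappa\to5$. The second condition follows from $K_\infty\ge1$ on the negative axis.

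For the first condition, take $\operatorname{Im}y<0$. Then $\arg K_\infty=m\arg(\frac1{1-\sigma}-y)$, and $\arg(r-y)=\int_r^\infty|\operatorname{Im}y|\,|s-y|^{-2}ds$ for real $r$. So $K_\infty$ satisfies both inequalities with a margin of $c|\operatorname{Im}y|$, where $c>0$ depends only on $\sigma$. The function $\log(K/K_\infty)$ is real on the real axis, and its derivative tends to $0$ uniformly. Its imaginary part is therefore within the margin for large $J$.

Let $w(y)=\kappa K(y)/y$. The generating function $\bar h$ of the means satisfies
$$y\big[(L+w(y))I-W(y)\big]\,\bar h(y)=\frac{\delta x}{1-y}. \tag{14}$$
Put $\epsilon=\min\{\sigma,\delta/(4\tau)\}$ and $R=1+\epsilon$. We show that the matrix multiplying $\bar h$ is invertible for $|y|<R$. At $y=0$ it is $\kappa I$. Otherwise, by symmetry, assume $\operatorname{Im}y\le0$. Let $\psi=\arg(R-y)\in[0,\pi/2)$ and
$$\Omega=\operatorname{conv}\big\{\pm1/(1+re^{i\psi}):r\ge0\big\}.$$

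A link of probability $q\ge p$ has $\tau'=(1-q)/q\le\tau$, and
$$1/a_q(y)=(1-\tau'\epsilon)+\tau'(R-y),\qquad1-\tau'\epsilon\ge1-\delta/4\ge1/L .$$
Hence $a_q(y)\in L\Omega$. For a complex unit vector $z$,
$$z^*W(y)z=\sum_{\{u,v\}}2W_{uv}\operatorname{Re}(\bar z_uz_v)\,a_{p_{uv}}(y).$$
The coefficients of this sum are real. Their absolute values add to at most $1$, because $2W_{uv}|z_uz_v|\le|z_u|^2/d_u+|z_v|^2/d_v$. So all eigenvalues of $W(y)$ lie in $L\Omega$, and singularity would require $w(y)\in L(\Omega-1)$.

The set $\Omega-1$ is the convex hull of the points $-\eta/(1+\eta)$ and $-(2+\eta)/(1+\eta)$ with $\eta=re^{i\psi}$. By (7), nonzero points of $L(\Omega-1)$ have argument in $[\pi-\phi(\psi),\pi+\psi]$ modulo $2\pi$. They also have modulus at most $2L\le3$. We check that $w(y)$ is never such a point.

- If $y>0$, then $w(y)>0$.
- If $y<0$, then $|w(y)|>4/R>3$ by (13).
- If $\operatorname{Im}y<0$, the triangle with vertices $0,R,y$ has angle $\psi$ at $R$. Its angle at $y$ is larger, since $|y|<R$. Thus $0<\arg(1/y)<\pi-2\psi$. Also $0\le\arg K\le m\psi$, by (13) and $R\le1+\sigma$. With (8), this gives $0<\arg w<\pi-(2-m)\psi\le\pi-\phi(\psi)$.

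Consequently $(1-y)\bar h(y)$ is holomorphic for $|y|<R$. Its value at $1$ is $x^*$, because $L+w(1)=1/\beta$. So $\mathbb E\hat x(t)-x^*=O(r^{-t})$ for every $r\in(1,R)$. Finally, $1/R<1-\epsilon/2$ and $\epsilon\ge\Gamma(\beta,p)/4$. ∎

## IV. Practical Exploration

The table summarizes the best rates of cached linear protocols as $\beta\to1$.

| Required guarantee | Rate at $p\le1/2$ | Rate at $p=1$ |
|---|---|---|
| Pair-stability | $\Theta(p(1-\beta))$ | $\Theta(1-\beta)$ |
| Mean-stability | $\Theta(p(1-\beta))$ | $\Theta((1-\beta)^{0.5606\ldots})$ |

Protocol (12) establishes tightness and is not suitable for deployment on unknown links. For $\beta$ near $1$, Theorem 1 shows that it is not pair-stable. Its expected outputs converge linearly on every network, yet its expected absolute error is unbounded on some two-device network. An analysis of means alone therefore cannot certify an accelerated variant of p2pGNN.

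The restriction to updates of the form (1) is necessary, because messages tailored to their recipients escape the bounds. The Peaceman–Rachford method of [11], [12] shows this. It is not new, and we include the short calculation only for comparison. Write $\beta=2\mu/(1+\mu^2)$ with $\mu\in(0,1)$, and let
$$g_u=\frac{2\mu}{d_u}\sum_{v\sim u}S_{uv}+\frac{1-\mu}{1+\mu}\,\frac{x_u}{\sqrt{d_u}}.$$
Device $u$ sends $g_u-\mu S_{uv}$ to $v$, which caches it as $S_{vu}$. Substitution shows that $\sqrt{d_u}\,g_u=x_u^*$ at the fixed point.

If all links fire, the vector $e$ of cache errors is multiplied by $\mu$ times an orthogonal matrix. Under random activations, $\sum_{u,v}e_{uv}^2/p_{uv}$, summed over directed links, therefore drops by $(1-\mu^2)\|e\|^2$ in expectation. Since $1-\mu^2\ge\sqrt{1-\beta^2}$, mean squared errors decay with rate at least $p\sqrt{1-\beta^2}$ when all link probabilities are at least $p$.

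## V. Conclusions and Future Work

We studied how far p2pGNN can be accelerated by changing its shared linear update while keeping its caches and aggregation. For $\beta$ near $1$, bounded expected absolute errors limit the gain to a factor of $9+o(1)$. Bounded means allow the rate $\Gamma(\beta,p)$, up to constants, and no more. Within linear time-invariant designs, robust square-root acceleration thus requires leaving the form (1), for example by tailoring messages to their recipients.

Our bounds concern asymptotic convergence to the exact diffusion, in the worst case over graphs. They do not cover fixed-accuracy approximations, nonlinear updates, or coefficients that vary with time or device. We also leave open the best constant in Theorem 1, and the optimal rate when only almost sure convergence is required.
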